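\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\newtheorem{remark}{REMARK}

\def\R{{\bf R}}
\def\C{{\bf C}}
\def\Q{{\bf Q}}
\def\Z{{\bf Z}}
\def\E{{\bf E}}
\def\cE{{\cal E}}
\def\cL{{\cal L}}
\DeclareMathOperator{\re}{Re}

\title{UNDECIDABILITY OF THE EXISTENCE OF AN OPTIMAL DETERMINISTIC CONTROL
FOR IT\^O EQUATIONS AT THE BOUNDARY OF MEAN-SQUARE STABILITY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the It\^o equation
\[ dx(t)=[Ax(t)+bu(t)]dt+Cx(t)dw(t),\qquad x(0)=a, \]
with a Hurwitz matrix $A$, we seek a deterministic square-integrable control
minimizing
\[ \limsup_{T\to\infty}\int_0^T[\E\,x(t)^\top Gx(t)+u(t)^\top\Gamma u(t)]dt, \]
where $G$ may be indefinite. Under exponential mean-square stability,
Dokuchaev gave frequency conditions for the existence of an optimal control.
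We show that no algorithmic criterion is possible if the second moments are
merely bounded. For every recursively enumerable set $S$ of nonnegative
integers we construct a problem with bounded second moments and $\Gamma=0$
whose infimum is finite on a line $a=a_0+\theta a_1$ and is attained exactly
when $\theta\in S$. If the moments may grow at an arbitrarily small exponential
rate, the same set of $\theta$ admitting an optimal control is obtained with
$\Gamma=I$ and with the strict frequency inequality satisfied. No such examples
exist when $G\ge0$ or when the second moments converge.
\end{abstract}

Let $w(t)$ be a standard scalar Wiener process. The subject of this paper is
the problem
\begin{equation}\label{sys}
 dx(t)=(Ax(t)+bu(t))dt+Cx(t)dw(t),\qquad x(0)=a,
\end{equation}
\begin{equation}\label{costT}
 \Phi_T[a,u]=\int_0^T[\E\,x(t)^\top Gx(t)+u(t)^\top\Gamma u(t)]dt,
\end{equation}
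\begin{equation}\label{cost}
 \Phi[a,u]=\limsup_{T\to\infty}\Phi_T[a,u]\longrightarrow\min .
\end{equation}
The matrices are real and constant, and $A$ is Hurwitz throughout. The weights
$G$ and $\Gamma$ are symmetric, with no condition on their signs. The vector
$a\in\R^n$ is nonrandom. The control is nonrandom and ranges over the whole
space $U=L^2[(0,+\infty),\R^m]$. We call $u^0$ optimal if $\Phi[a,u^0]$ is
finite and $\Phi[a,u^0]\le\Phi[a,u]$ for all $u\in U$. The set of vectors $a$
for which an optimal control exists is denoted by $\cE$. We write $|\cdot|$ for
the Euclidean norm and $\|\cdot\|$ for the norm in $L^2(0,+\infty)$. The sign
$\top$ means transposition without conjugation.

Dokuchaev (1984), using the method of Yakubovich (1974, 1975), studied this
problem under the hypothesis that
\begin{equation}\label{stab}
 \E\,|x(t)|^2\le c\,e^{2\varepsilon t}|a|^2
 \qquad(u=0,\ \forall t\ge0,\ \forall a\in\R^n)
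\end{equation}
with some $\varepsilon<0$. In that case (\ref{cost}) is an ordinary convergent
integral. Put $g(\lambda)=(i\lambda I-A)^{-1}$, let $\Theta$ solve
\begin{equation}\label{theta}
 \Theta=G+\frac1{2\pi}\int_{-\infty}^{\infty}
 C^\top g(-\lambda)^\top\Theta g(\lambda)C\,d\lambda,
\end{equation}
and let $\Pi(\lambda)=b^\top g(-\lambda)^\top\Theta g(\lambda)b+\Gamma$. He
proved that $\Pi(\lambda)\ge0$ is necessary for the existence of an optimal
control, and that
\begin{equation}\label{freq}
 \Pi(\lambda)\ge\delta I\qquad(\forall\lambda\in\R)
\end{equation}
with some $\delta>0$ is sufficient. He also showed that existence is equivalent
to existence in the deterministic problem with $C=0$ and with $\Theta$ in place
of $G$.

We ask how far the stability hypothesis can be weakened. The main result,
Theorem \ref{main}, shows that already for $\varepsilon=0$ the set $\cE$ can
meet a line in any prescribed recursively enumerable set of nonnegative
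integers, for instance the primes. Consequently no modification of the
frequency conditions that can be checked by an algorithm characterizes
existence in this class.

The closest later work known to us keeps an assumption of stability or
stabilizability. Hu and Tang (2019) treat deterministic and adapted controls
together. On an infinite interval they require $G>0$ and stabilizability by the
adapted control alone, which here amounts to (\ref{stab}) with $\varepsilon<0$.
Sun and Yong (2018) give a Riccati criterion for adapted controls and indefinite
weights, for stabilizable systems and square-integrable states. For ordinary
differential equations, Trentelman (1989) used the Riccati equation to study the
regular indefinite problem with no requirement on the state at infinity.
Undecidability is known for several control problems with constraints:
reachability in linear systems whose controls lie in a union of affine subspaces
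(Fijalkow et al.\ (2019)), quantum control with finitely many available actions
(Bondar and Pechen (2020), also through Diophantine equations), and stability of
linear model predictive control (L\"ofberg (2026)). Problem
(\ref{sys})--(\ref{cost}) has no constraints, and we know of no earlier
undecidability result for it.

The proof rests on the Davis--Putnam--Robinson--Matiyasevich theorem. The idea
of defining integers by the zeros of a sine, or by differential equations, goes
back to Richardson (1968) and Adler (1969). The addition of widely separated
signals in Lemma \ref{lem2}(c) follows Yakubovich (1992) and Megretski and
Treil (1993).

\medskip
\textbf{1.} We begin with two cases in which $\cE$ remains simple without
exponential stability. They show what a counterexample must involve.

\begin{theorem}\label{easy}
Suppose that either {\rm(i)} $G\ge0$, or {\rm(ii)} for $u=0$ and every $a$ the
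matrix $\E\,x(t)x(t)^\top$ has a finite limit as $t\to\infty$. Then $\cE$ is
empty or has the form $\{a\in E:\ a^\top Wa=0\}$, where $E$ is a subspace of
$\R^n$ and $W=W^\top$. In particular, a line not contained in $\cE$ meets it in
at most two points.
\end{theorem}

PROOF. Let $\Psi$ be a bounded quadratic form on a closed subspace $X$ of
$\R^n\times U$. Call $(a,u)\in X$ a minimizing pair if $\Psi(a,u)\le\Psi(a,v)$
whenever $(a,v)\in X$. If $\Psi(0,v)<0$ for some $(0,v)\in X$, there are no such
pairs. Otherwise they are the pairs that are $\Psi$-orthogonal to all
$(0,v)\in X$. Thus the set of minimizing pairs is empty or is a closed subspace.

Put $\cL P=A^\top P+PA+C^\top PC$ and $\bar x=\E\,x$. Since $A$ is Hurwitz, the
map $(a,u)\mapsto\bar x\in L^2$ is bounded. For $P=P^\top$, It\^o's formula
gives
\begin{equation}\label{ito}
 \frac d{dt}\E\,x^\top Px=\E\,x^\top(\cL P)x+2\bar x^\top Pbu .
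\end{equation}

(i) Applying It\^o's formula to $x-\bar x$, we get
\[
 \Phi_T=\int_0^T[\bar x^\top G\bar x+u^\top\Gamma u
 +(C\bar x(s))^\top P(T-s)C\bar x(s)]ds,\qquad
 P(t)=\int_0^te^{s\cL}G\,ds .
\]
The matrix $P(t)$ is nonnegative and nondecreasing. The vectors $v$ for which
$v^\top P(t)v$ is bounded form a subspace $E_0$, on which its limit is a
quadratic form. Let $X$ be the closed subspace of pairs such that
$C\bar x(s)\in E_0$ almost everywhere. By monotone convergence, $\Phi$ is a
bounded quadratic form on $X$ and equals $+\infty$ outside $X$. So $\cE$ is the
projection of the set of minimizing pairs, and we may take $W=0$.

(ii) Now $e^{t\cL}$ converges on the symmetric matrices. Hence $G=G_0-\cL D$,
where $\cL G_0=0$ and $e^{t\cL}D\to0$ exponentially. Since
$|\bar x||u|\in L^1$,
\[
 \E\,x(T)^\top Dx(T)=a^\top(e^{T\cL}D)a
 +2\int_0^T\bar x^\top(e^{(T-s)\cL}D)bu\,ds\longrightarrow0 .
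\]
It follows from (\ref{ito}) that
\[
 \Phi=\Psi_1(a,u)+\limsup_{T\to\infty}\int_0^Tk(t)dt,\qquad
 k(t)=a^\top G_0a+2\int_0^t\bar x^\top G_0bu\,ds,
\]
where $\Psi_1$ is a bounded quadratic form. We have $\Phi=+\infty$ if
$k(\infty)>0$, and $\Phi=-\infty$ if $k(\infty)<0$. An optimal control must
therefore make $k(\infty)=0$ and must minimize the form
$\Psi_0(a,u)=2\int_0^\infty\bar x^\top G_0bu\,ds$.

Let $X$ be the set of minimizing pairs of $\Psi_0$ on $\R^n\times U$. If it is
empty, so is $\cE$. Otherwise it is a closed subspace, and on it
$\Psi_0(a,u)=a^\top W_0a$ for some symmetric $W_0$. The tail
$(\bar x(t),u(t+\cdot))$ of a minimizing pair is again minimizing. Thus on $X$
\[ k(t)=a^\top Wa-\bar x(t)^\top W_0\bar x(t),\qquad W=G_0+W_0 . \]
Every $a\in\cE$ lies in the projection of $X$ and satisfies $a^\top Wa=0$. For
any $a$ with these two properties, $\Phi[a,u]=+\infty$ if $(a,u)\notin X$, while
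for $(a,u)\in X$ the cost equals the bounded quadratic form
$\Psi_1-\int_0^\infty\bar x^\top W_0\bar x\,dt$. If this form has no minimizing
pairs on $X$, then $\cE$ is empty. Otherwise we take for $E$ the projection of
the set of these pairs. \hfill$\Box$

\medskip
EXAMPLE. Let $n=2$, $m=1$, $A=-2I$, $C=2I$, $b=0$, $G={\rm diag}(1,-1)$ and
$\Gamma=1$. Then $\E\,x(t)x(t)^\top=aa^\top$ for all $t$, and
$\cE=\{a:a^\top Ga=0\}$ is a pair of lines. So the quadratic equation in
Theorem \ref{easy} cannot be omitted.

\medskip
\textbf{2.} We now allow $G$ to be indefinite and the second moments to
oscillate. Recall that a set is recursively enumerable if some algorithm lists
its elements.

\begin{theorem}\label{main}
Let $S$ be a recursively enumerable set of nonnegative integers, and let
$\varepsilon\in[0,1)$ be rational. There exist dimensions $n,m$, matrices
$A,b,C,G$ with entries in $\Q(\sqrt2)$, and integer vectors $a_0,a_1$ with the
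following properties. The matrix $A$ is Hurwitz, {\rm(\ref{stab})} holds, and
{\rm(\ref{theta})} has a solution for which $\Pi(\lambda)\equiv\Gamma$.
Moreover, for $a=a_0+\theta a_1$, $\theta\in\R$:
\begin{itemize}
\item[{\rm(a)}] If $\varepsilon=0$ and $\Gamma=0$, then $\Phi[a,\cdot]$ is
finite, continuous and bounded below on $U$. An optimal control exists if and
only if $\theta\in S$.
\item[{\rm(b)}] If $\varepsilon>0$ and $\Gamma=I$, so that {\rm(\ref{freq})}
holds, then an optimal control exists if and only if $\theta\in S$. For
$\theta\notin S$ every control has cost $+\infty$.
\end{itemize}
In both cases the optimal controls are unchanged if we minimize only over the
controls for which the integral {\rm(\ref{costT})}, taken over $(0,+\infty)$,
converges, or only over those for which it converges absolutely.
\end{theorem}

PROOF. We first describe $S$ by quadratic integral equations with quasiperiodic
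coefficients. We then give each equation its own frequency and combine all the
residuals into one trigonometric polynomial. Finally we realize this polynomial
as a second moment of an It\^o equation.

\smallskip
\emph{Integral equations.} We use the following theorem (see Matiyasevich
(1993)). \emph{For every recursively enumerable set $S$ there is a polynomial
$p$ with integer coefficients such that a nonnegative integer $\theta$ belongs
to $S$ if and only if $p(\theta,k_1,\dots,k_r)=0$ is solvable in nonnegative
integers.} Write $\theta$ and each $k_i$ as a sum of four squares, and introduce
new unknowns for intermediate products. This yields a finite system with
integer coefficients
\begin{equation}\label{dio}
 \sum_{k,l=0}^N\kappa_{jkl}\nu_k\nu_l=0\quad(\forall j),\qquad\nu_0=1,
\end{equation}
such that $S$ is the set of values of $\nu_1$ on its integer solutions.

Let $H_0^k$ be the Sobolev space of functions on $[0,+\infty)$ whose derivatives
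up to order $k$ lie in $L^2$ and whose derivatives of orders $0,\dots,k-1$
vanish at $0$. Compactly supported functions are dense in it.

\begin{lemma}\label{lem1}
There exist an integer $\ell$, real $2\ell\times2\ell$ matrix functions
\[ P_j(t)=\sum_{\mu\in M}P_{j\mu}e^{i\mu t},\qquad j=1,\dots,J,\qquad P_1=I, \]
and integer polynomials $c_j(\theta)$ of degree at most two with the following
properties. The set $M\subset\Z+\sqrt2\,\Z$ is finite and contains $0$, and the
entries of $P_{j\mu}$ lie in $\Q(\sqrt2,i)$. For real $\theta$, the system
\begin{equation}\label{quad}
 \int_0^\infty z^\top P_j(t)z\,dt=c_j(\theta)\quad(j=1,\dots,J),\qquad
 z=(F,F'),
\end{equation}
has a solution $F\in H_0^2(\R^\ell)$ if and only if $\theta\in S$. Every
solution satisfies $|F|+|F'|+|F''|=O(e^{-t})$. For every real $\theta$ the
equations can be satisfied simultaneously with arbitrarily small errors.
\end{lemma}

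To prove the lemma, put
\[
 \langle f,h\rangle=\re\int_0^\infty f^\top\bar h\,dt,\qquad
 [f,h]=\langle f,h\rangle+\langle f',h'\rangle,
\]
\[
 \rho(t)=2-\cos t-\cos(\sqrt2\,t),\qquad \Delta f=\rho\,(f'+f)-\rho'f .
\]
Then $\rho(0)=\rho'(0)=0$, and $\rho(t)>0$ for $t>0$ because $\sqrt2$ is
irrational. Let $\varphi$ be the positive multiple of $\rho(t)e^{-t}$ with
$[\varphi,\varphi]=1$. For $t>0$ we have
\begin{equation}\label{delta}
 \Delta f=\rho\varphi\,(f/\varphi)' .
\end{equation}

Take $\ell=3N+3$, denote the components of $F$ by
\[ \psi_0,\psi_1,\quad f_0,\dots,f_N,\quad v_1,\dots,v_N,\quad h_1,\dots,h_N, \]
and write $\zeta_k=v_k+ih_k\sin t$. The equations are
\begin{gather}
 [F,F]=2+\theta^2,\qquad[\psi_0,\psi_0]=1,\qquad[\psi_0,\psi_1]=\theta,
 \label{e1}\\
 \|\Delta\psi_0\|^2+\|\Delta\psi_1\|^2+\sum_{k=0}^N\|\Delta f_k\|^2=0,
 \label{e2}\\
 \|\rho\zeta_k\|^2=\|f_0\|^2,\quad
 \langle\Delta\zeta_k,i\rho\zeta_k\rangle=\langle f_k,f_0\rangle,\quad
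 \|\Delta\zeta_k\|^2=\|f_k\|^2\quad(1\le k\le N),\label{e3}\\
 \langle f_1,\psi_0\rangle=\langle f_0,\psi_1\rangle,\qquad
 \sum_{k,l=0}^N\kappa_{jkl}\langle f_k,f_l\rangle=0\quad(\forall j).\label{e4}
\end{gather}
They have the form (\ref{quad}), since their coefficients involve only $\rho$,
$\rho'$, $\sin t$ and $\cos t$.

Let $F$ be a solution. By (\ref{delta}) and (\ref{e2}), the functions $\psi_0$,
$\psi_1$ and $f_k$ are constant multiples of $\varphi$. Write
$f_k=\alpha_k\varphi$. By (\ref{e1}), $\psi_0=\pm\varphi$ and
$\psi_1=\theta\psi_0$, and the vector $\tilde F$ formed by all the $f_k,v_k,h_k$
satisfies $[\tilde F,\tilde F]=1$. If $\alpha_0=0$, then (\ref{e3}) gives
$\zeta_k=0$ and $f_k=0$ for all $k$, so that $\tilde F=0$. Hence
$\alpha_0\ne0$, and we can put $\nu_k=\alpha_k/\alpha_0$. The three equations
(\ref{e3}) give
\[ \|\Delta\zeta_k-i\nu_k\rho\zeta_k\|^2=\|f_k-\nu_kf_0\|^2=0 . \]
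By (\ref{delta}) and the first of these equations,
\[
 \zeta_k=\beta_k\varphi e^{i\nu_kt},\qquad
 |\beta_k|=|\alpha_0|\,\|\varphi\|/\|\rho\varphi\|\ne0 .
\]
Since $h_k$ is continuous, the nonzero numbers $\zeta_k(\pi)$ and
$\zeta_k(2\pi)$ are real. Thus $e^{i\pi\nu_k}$ is real, so $\nu_k$ is an integer
and $\beta_k$ is real. We have obtained
\begin{equation}\label{sol}
 f_k=\alpha_0\nu_k\varphi,\qquad v_k=\beta_k\varphi\cos\nu_kt,\qquad
 h_k=\beta_k\varphi\,\frac{\sin\nu_kt}{\sin t}.
\end{equation}
Each component of $F$ is $e^{-t}$ times a trigonometric polynomial, which proves
the decay estimate. Equations (\ref{e4}) say that $\nu_1=\theta$ and that
(\ref{dio}) holds. Hence $\theta\in S$.

Conversely, take an integer solution of (\ref{dio}) with $\nu_1=\theta$. Put
$\psi_0=\varphi$ and $\psi_1=\theta\varphi$, and use (\ref{sol}) with
$\beta_k=\alpha_0\|\varphi\|/\|\rho\varphi\|$. Choose $\alpha_0>0$ so that
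$[\tilde F,\tilde F]=1$. Then (\ref{e1})--(\ref{e4}) hold, and $F\in H_0^2$
because $\varphi(0)=\varphi'(0)=0$.

Finally, let $\theta$ be arbitrary. Take $\psi_0=\varphi$,
$\psi_1=\theta\varphi$ and $f_0(t)=s^{1/2}\chi(t/s)$, where $\chi$ is smooth,
supported in $(0,1)$, and $\|\chi'\|=1$. Let the other components be zero. Then
$\|f_0'\|=1$. As $s\to0$ we have $\|f_0\|\to0$ and, since $\rho(0)=0$, also
$\|\Delta f_0\|\to0$. So all the errors tend to zero, and Lemma \ref{lem1} is
proved.

An equation in (\ref{quad}) whose left side vanishes identically reads $0=0$.
We discard all such equations.

\smallskip
\emph{Separation of frequencies.} Choose an integer
$L>J+\max_{\mu\in M}|\mu|$ and put
\[
 \sigma_j=L+j,\qquad
 \Lambda=\{\sigma_j+\mu:\ 1\le j\le J,\ \mu\in M\},
\]
\[
 \Omega=\Lambda\cup\{2\sigma_1,\dots,2\sigma_J\},\qquad
 \Omega_0=\Omega\cup\{0\}.
\]
Then $\Lambda\subset(0,2L)$, so none of the distinct numbers $2\sigma_j$ belongs
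to $\Lambda$. Let $Y$ be the real Hilbert space of functions
\[
 y=(z,(z_\omega)_{\omega\in\Lambda}),\qquad z=(F,F'),\quad
 F\in H_0^2(\R^\ell),\quad z_\omega\in H_0^1(\C^{2\ell}).
\]
Separating real and imaginary parts, we regard $y(t)$ as a vector of $\R^{n_0}$.
For $\omega\in\Omega_0$ define complex-valued quadratic forms $Q_\omega$ on
$\R^{n_0}$ and polynomials $\gamma_\omega(\theta)$ by
\begin{align*}
 Q_0&=\sum_{\omega\in\Lambda}(|z|^2+|z_\omega|^2),&
 \gamma_0&=2|\Lambda|c_1,\\
 Q_\omega&=z^\top z_\omega,&
 \gamma_\omega&=c_1\qquad(\omega\in\Lambda),\\
 Q_{2\sigma_j}&=\sum_{\mu\in M}z_{\sigma_j}^\top P_{j\mu}z_{\sigma_j+\mu},&
 \gamma_{2\sigma_j}&=c_j\qquad(1\le j\le J).
\end{align*}
Here $|\Lambda|$ is the number of elements of $\Lambda$. With
$K=4|\Lambda|+2$, put
\[
 I_\omega(y)=\int_0^\infty e^{-i\omega t}Q_\omega(y(t))dt,\qquad
 r_\omega(y)=I_\omega(y)-\gamma_\omega(\theta),
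\]
\[
 q(y,t)=r_0(y)+K\re\sum_{\omega\in\Omega}r_\omega(y)e^{i\omega t},\qquad
 q^+(y)=\limsup_{t\to\infty}q(y,t).
\]

\begin{lemma}\label{lem2}
The following hold for every real $\theta$.
\begin{itemize}
\item[{\rm(a)}] $q^+(y)\ge0$ on $Y$, with equality if and only if
$r_\omega(y)=0$ for all $\omega\in\Omega_0$.
\item[{\rm(b)}] Equality is attained if and only if $\theta\in S$. Whenever
$q^+(y)=0$, we have $|y|+|y'|=O(e^{-t})$.
\item[{\rm(c)}] There are compactly supported $y\in Y$ such that
$r_\omega(y)=0$ for all $\omega\in\Omega$ and $|r_0(y)|$ is arbitrarily small.
\end{itemize}
\end{lemma}

We first note that for any complex numbers $s_\omega$,
\begin{equation}\label{trig}
 \limsup_{t\to\infty}\ \re\sum_{\omega\in\Omega}s_\omega e^{i\omega t}
 \ge\frac12\max_{\omega\in\Omega}|s_\omega| .
\end{equation}
Indeed, denote the real trigonometric polynomial by $p(t)$, and let
$s>\limsup p(t)$. The function $s-p(t)$ is positive for large $t$ and has mean
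value $s$. The mean value of $(s-p(t))e^{-i\omega t}$ is $-s_\omega/2$, because
the frequencies are positive and distinct. Hence $|s_\omega|/2\le s$.

Expanding the squares gives the identity
\begin{equation}\label{sos}
 r_0-2\sum_{\omega\in\Lambda}\re r_\omega
 =\sum_{\omega\in\Lambda}\|z_\omega-e^{i\omega t}z\|^2 .
\end{equation}
Let $R=\max_{\omega\in\Omega}|r_\omega|$. By (\ref{trig}) and (\ref{sos}),
\[ q^+\ge-2|\Lambda|R+KR/2=R . \]
If $q^+=0$, then $R=0$, and hence $r_0=q^+=0$. This proves (a).

If all the residuals vanish, then $z_\omega=e^{i\omega t}z$ for all
$\omega\in\Lambda$, by (\ref{sos}). For any $y$ of this form,
\begin{equation}\label{copies}
 I_0=2|\Lambda|\,\|z\|^2,\qquad I_\omega=\|z\|^2\ \ (\omega\in\Lambda),\qquad
 I_{2\sigma_j}=\int_0^\infty z^\top P_j(t)z\,dt .
\end{equation}
Since $P_1=I$, the equations $r_\omega=0$ then coincide with (\ref{quad}). So
(b) follows from Lemma \ref{lem1}.

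To prove (c), let $Y_c$ be the dense set of compactly supported elements of $Y$.
Lemma \ref{lem1} and (\ref{copies}) show that all the residuals can be made
arbitrarily small on $Y_c$. It remains to make those with $\omega\ne0$ exactly
zero.

Write ${\bf I}=(I_\omega)_{\omega\in\Omega}$ and
${\bf r}=(r_\omega)_{\omega\in\Omega}$. Delaying $y$ by $\tau\ge0$, with the
value zero on $[0,\tau]$, preserves $Y_c$ and multiplies $I_\omega(y)$ by
$e^{-i\omega\tau}$. We claim that $0$ is an interior point of the convex hull of
${\bf I}(Y_c)$ in $\C^\Omega$. If not, a supporting hyperplane gives numbers
$l_\omega$, not all zero, such that
\[
 \re\sum_{\omega\in\Omega}l_\omega I_\omega(y)e^{-i\omega\tau}\le0
 \qquad(\forall y\in Y_c,\ \forall\tau\ge0).
\]
By (\ref{trig}), $l_\omega I_\omega(y)=0$ for all $\omega$ and $y$. This is
impossible, since by (\ref{copies}) and density no $I_\omega$ vanishes
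identically on $Y_c$.

Fix, therefore, $y_1,\dots,y_k\in Y_c$ and $\eta>0$ such that the convex hull of
the ${\bf I}(y_j)$ contains the ball of radius $2\eta$ about $0$. Let $y\in Y_c$
have small residuals. There are arbitrarily large $\tau$ for which all the
$e^{-i\omega\tau}$ are arbitrarily close to $1$: take $\tau/2\pi$ to be an
integer whose product with $\sqrt2$ is nearly an integer. So we can delay the
$y_j$ to functions $\tilde y_j$ such that $y,\tilde y_1,\dots,\tilde y_k$ have
disjoint supports and $|{\bf I}(\tilde y_j)-{\bf I}(y_j)|\le\eta$. Comparing
support functions, we see that the convex hull of the ${\bf I}(\tilde y_j)$
contains the ball of radius $\eta$. Thus
\[
 -{\bf r}(y)=\sum_js_j{\bf I}(\tilde y_j),\qquad s_j\ge0,\qquad
 \sum_js_j\le|{\bf r}(y)|/\eta .
\]
The function $y+\sum_j\sqrt{s_j}\,\tilde y_j$ has ${\bf r}=0$. Its residual at
$\omega=0$ is $r_0(y)+\sum_js_jI_0(y_j)$, which tends to zero with the residuals
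of $y$. Lemma \ref{lem2} is proved.

\smallskip
\emph{The It\^o equation.} Let $y'=A_0y+b_0u$ be the real first-order form of
\[
 F''+2F'+F=u_0,\qquad z_\omega'+z_\omega=u_\omega\quad(\omega\in\Lambda).
\]
All eigenvalues of $A_0$ equal $-1$. With $y(0)=0$, the map $u\mapsto y$ is an
isomorphism of $U$ onto $Y$. For each $\omega\in\Omega_0$ introduce a vector
$\xi_\omega\in\C^{n_0+2}$, and consider
\begin{equation}\label{real}
\begin{aligned}
 dy&=[(A_0+\varepsilon I)y+b_0u]dt,& y(0)&=0,\\
 d\xi_\omega&=(\varepsilon-2+i\omega)\xi_\omega dt+[2\xi_\omega+(y,0,0)]dw,
 &\xi_\omega(0)&=(0,1,\theta).
\end{aligned}
\end{equation}
Let $x$ consist of $y$ and the real and imaginary parts of the $\xi_\omega$.
Then (\ref{real}) has the form (\ref{sys}) with $a=a_0+\theta a_1$, where $a_0$
and $a_1$ have entries $0$ and $1$. The matrix $A$ is block diagonal. Its
eigenvalues are $\varepsilon-1$ and $\varepsilon-2\pm i\omega$, so it is
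Hurwitz.

For $u=0$, the parameter $\varepsilon$ only multiplies the solution by
$e^{\varepsilon t}$. It suffices, therefore, to check (\ref{stab}) for
$\varepsilon=0$, with an arbitrary initial vector. In this case $y$ and
$\E\,\xi_\omega$ decay exponentially, and
\begin{equation}\label{mom}
 \frac d{dt}\E\,|\xi_\omega|^2=4\re\,(y,0,0)^\top\E\,\xi_\omega+|y|^2 .
\end{equation}
Integration gives (\ref{stab}).

Let $B_\omega$ be the complex symmetric matrix, block diagonal with blocks of
orders $n_0$ and $2$, for which identically in $y\in\R^{n_0}$ and $\theta$
\[
 (y,0,0)^\top B_\omega(y,0,0)=Q_\omega(y),\qquad
 (0,1,\theta)^\top B_\omega(0,1,\theta)=-\gamma_\omega(\theta).
\]
Define real symmetric matrices $D$ and $G$ by
\[
 x^\top Dx=-\re\Big[\xi_0^\top B_0\xi_0
 +K\sum_{\omega\in\Omega}\xi_0^\top B_\omega\xi_\omega\Big],\qquad G=-\cL D .
\]
The entries of $A,b,C,G$ lie in $\Q(\sqrt2)$ and do not depend on $\theta$. The
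rows and columns of $D$ corresponding to $y$ are zero, so $Db=0$.

Put $\Theta=-(A^\top D+DA)=G+C^\top DC$. By Parseval's formula,
\[
 \frac1{2\pi}\int_{-\infty}^\infty g(-\lambda)^\top\Theta g(\lambda)d\lambda
 =\int_0^\infty e^{A^\top t}\Theta e^{At}dt=D,
\]
so $\Theta$ solves (\ref{theta}). Since $A$ is block diagonal,
$\Theta g(\lambda)b=0$. Hence $\Pi(\lambda)\equiv\Gamma$.

We now compute the cost. Let $u\in U$. Then $y\in L^2$, and
\begin{equation}\label{hat}
 \hat y(t)=e^{-\varepsilon t}y(t)
 =\int_0^te^{A_0(t-s)}b_0e^{-\varepsilon s}u(s)ds
\end{equation}
belongs to $Y$. With the initial values in (\ref{real}), the first $n_0$
coordinates of every $\E\,\xi_\omega$ are zero. As $B_\omega$ is block diagonal,
the terms linear in $y$ drop out of It\^o's formula for
$m_\omega(t)=\E\,\xi_0^\top B_\omega\xi_\omega$. What remains is
\[
 m_\omega'=(2\varepsilon+i\omega)m_\omega+Q_\omega(y),\qquad
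 m_\omega(0)=-\gamma_\omega(\theta).
\]
Consequently
\begin{equation}\label{tail}
 m_\omega(T)=e^{(2\varepsilon+i\omega)T}r_\omega(\hat y)
 -\int_T^\infty e^{(2\varepsilon+i\omega)(T-s)}Q_\omega(y(s))ds .
\end{equation}
The last integral is bounded by a constant times $\int_T^\infty|y|^2ds$, so it
tends to zero. By (\ref{ito}) and $Db=0$,
\[ \int_0^T\E\,x^\top Gx\,dt=a^\top Da-\E\,x(T)^\top Dx(T). \]
Combining this with (\ref{tail}), we obtain
\begin{equation}\label{key}
 \Phi_T[a,u]=a^\top Da+\int_0^Tu^\top\Gamma u\,dt
 +e^{2\varepsilon T}q(\hat y,T)+o(1),\qquad T\to\infty .
\end{equation}

In case (a), formula (\ref{key}) gives $\Phi[a,u]=a^\top Da+q^+(y)$. This is
finite. It is continuous because $q^+$ is a Lipschitz function of the residuals.
By Lemma \ref{lem2}, the infimum equals $a^\top Da$ for every $\theta$, and it
is attained exactly when $\theta\in S$.

In case (b), let $U_\theta$ be the set of $u\in U$ for which
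$r_\omega(\hat y)=0$ for all $\omega\in\Omega_0$. By (\ref{key}) and Lemma
\ref{lem2}(a), $\Phi=+\infty$ outside $U_\theta$, and
$\Phi=a^\top Da+\|u\|^2$ on $U_\theta$. If $\theta\notin S$, then $U_\theta$ is
empty. If $\theta\in S$, the function in Lemma \ref{lem2}(b) has the form
(\ref{hat}) with $u=O(e^{-(1-\varepsilon)t})$, so $U_\theta$ is nonempty. Since
$\varepsilon>0$, the kernel in (\ref{hat}) is square integrable, and the map
$u\mapsto\hat y\in L^2$ is compact. Hence $U_\theta$ is closed under weak limits
of sequences. It therefore contains an element of least norm, which is optimal.

For the last assertion, consider the optimal controls in either case and, in
case (a), also the controls supplied by Lemma \ref{lem2}(c). For each of them
$e^{2\varepsilon T}q(\hat y,T)$ is constant and $y$ decays exponentially.
Differentiating (\ref{tail}), we see that $\E\,x^\top Gx$ decays exponentially,
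so the cost integral converges absolutely. Thus the restricted classes contain
every optimal control and, in case (a), a minimizing sequence. In case (b) with
$\theta\notin S$ they are empty. \hfill$\Box$

\medskip
\textbf{3.} Let us choose $S$ recursively enumerable but not recursive. An
algorithm deciding whether $a_0+\theta a_1\in\cE$ would decide membership in
$S$, so there is none. Also, $\cE$ meets a line in an infinite discrete set, so
it is not semialgebraic.

The optimal controls in case (b) can moreover be very large. Consider a solution
of (\ref{quad}), written as in (\ref{sol}), and let
$V=\max_{0\le k\le N}|\nu_k|$. Up to sign, $\sin\nu t/\sin t$ is a sum of
$|\nu|$ distinct exponentials $e^{ijt}$ with integers $|j|<|\nu|$. Apply
Parseval's formula on each period, and use
$|\varphi|+|\varphi'|=O(e^{-t})$. This gives
\begin{equation}\label{size1}
 1=[\tilde F,\tilde F]\le\int_0^\infty(1+t)(|\tilde F|^2+|\tilde F'|^2)dt
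 \le c'\alpha_0^2V^3 .
\end{equation}
On the other hand,
$\nu^{-4}\|(\varphi\cos\nu t)''\|^2\to\|\varphi\|^2/2$ as $|\nu|\to\infty$, and
$\|u\|\ge\|e^{-\varepsilon t}u\|\ge\|F''+2F'+F\|\ge\|F''\|$. Looking at the
component $v_k$ with $|\nu_k|=V$, we find that for $V\ge V_0$
\begin{equation}\label{size2}
 \|u\|^2\ge c''\alpha_0^2V^4\ge(c''/c')V .
\end{equation}
The positive constants $c',c'',V_0$ depend neither on $\theta$ nor on the
solution. A computable bound for the norm of an optimal control would therefore
bound a solution of (\ref{dio}), and membership in $S$ could be decided by a
finite search. We have proved the following.

\begin{theorem}\label{undec}
In each of the cases {\rm(a)} and {\rm(b)} of Theorem \ref{main} there is a fixed
problem {\rm(\ref{sys})--(\ref{cost})} for which no algorithm decides, given an
integer vector $a$, whether an optimal control exists. For this problem $\cE$ is
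not semialgebraic. In case {\rm(b)} there is no computable function $\phi$,
defined on all nonnegative integers, such that for every $\theta\in S$ some
optimal control for $a_0+\theta a_1$ satisfies $\|u^0\|\le\phi(\theta)$.
\end{theorem}

Frequency inequalities for rational matrix functions, solvability of algebraic
Riccati equations, linear matrix inequalities and rank conditions are
first-order statements about real numbers. By the Tarski--Seidenberg theorem, a
finite combination of them with data rational in $a$ defines a semialgebraic set
of vectors $a$. No such combination, whatever its size, describes $\cE$ in
Theorem \ref{undec}.

\begin{remark}
For $\varepsilon=0$ and $u=0$, system {\rm(\ref{real})} is exponentially stable
in the $p$-th mean for every $0<p<2$. Indeed, write
$\xi_\omega(t)=Z\xi_\omega(t/2)+\tilde\xi(t)$, where $\tilde\xi$ solves the same
equation from the value zero at time $t/2$. The scalar $Z$ is independent of
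$\xi_\omega(t/2)$, and $|Z|=\exp\{2(w(t)-w(t/2))-2t\}$, so
$\E\,|Z|^p=e^{p(p-2)t}$. The second moment of $\xi_\omega(t/2)$ is bounded, and
by {\rm(\ref{mom})} $\E\,|\tilde\xi(t)|^2=\int_{t/2}^t|y|^2ds$ is exponentially
small. Thus undecidability persists under exponential stability of all moments
of order less than two.
\end{remark}

\begin{remark}
If only controls with a convergent cost integral are admitted, then $\Gamma=I$
can be combined with bounded second moments. Take {\rm(\ref{real})} with
$\varepsilon=0$, and use $G=-D$ in place of $-\cL D$. By {\rm(\ref{tail})},
$\E\,x^\top Gx=q(y,t)+O(\int_t^\infty|y|^2ds)$. Convergence forces
$\int_T^{T+h}q(y,t)dt\to0$ for every $h>0$, and hence $q\equiv0$. So the
admissible controls correspond exactly to the solutions of {\rm(\ref{quad})}.
For fixed $\theta$, {\rm(\ref{size1})} and {\rm(\ref{size2})} bound their cost
below by $\alpha_0^2V^3(c''V-{\rm const})-{\rm const}$, which tends to infinity
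with $V$. Only finitely many solutions have a given $V$. Again an optimal
control exists if and only if $\theta\in S$. We make no claim about
{\rm(\ref{theta})} and {\rm(\ref{freq})} for this variant.
\end{remark}

\begin{remark}
The examples rely on exact cancellations in $\E\,x^\top Gx$ along trajectories
for which $\E\,|x|^2$ is not integrable. They say nothing about generic
coefficients, about formulations that admit only square-integrable states, or
about replacing the upper limit in {\rm(\ref{cost})} by a Ces\`aro or Abel mean.
The dimensions $n$ and $m$ depend on the system {\rm(\ref{dio})}, and we have
not tried to make them small.
\end{remark}

\subsection*{References}

A.Adler. Some recursively unsolvable problems in analysis. {\em Proc. Amer.
Math. Soc.} {\bf 22} (1969), 523--526.

D.I.Bondar and A.N.Pechen. Uncomputability and complexity of quantum control.
{\em Scientific Reports} {\bf 10} (2020). arXiv:1907.10082.

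N.Dokuchaev. A frequency criterion for the existence of an optimal control for
It\^o equations. {\em Vestnik Leningrad Univ. Math.} {\bf 16} (1984), 41--47.
arXiv:1101.0266.

N.Fijalkow, J.Ouaknine, A.Pouly, J.Sousa-Pinto and J.Worrell. On the
decidability of reachability in linear time-invariant systems. {\em Proc. Hybrid
Systems: Computation and Control} (2019). arXiv:1802.06575.

Y.Hu and S.Tang. Mixed deterministic and random optimal control of linear
stochastic systems with quadratic costs. {\em Probab. Uncertain. Quant. Risk}
{\bf 4} (2019). arXiv:1708.06547.

J.L\"ofberg. The global asymptotic stability problem for linear MPC is
undecidable. Preprint (2026). arXiv:2609.09930.

Yu.V.Matiyasevich. {\em Hilbert's Tenth Problem.} MIT Press, 1993.

A.Megretski and S.Treil. Power distribution inequalities in optimization and
robustness of uncertain systems. {\em J. Math. Systems Estim. Control} {\bf 3}
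(1993), 301--319.

D.Richardson. Some undecidable problems involving elementary functions of a real
variable. {\em J. Symbolic Logic} {\bf 33} (1968), 514--520.

J.Sun and J.Yong. Stochastic linear quadratic optimal control problems in
infinite horizon. {\em Appl. Math. Optim.} {\bf 78} (2018), 145--183.
arXiv:1610.05021.

H.L.Trentelman. The regular free-endpoint linear quadratic problem with
indefinite cost. {\em SIAM J. Control Optim.} {\bf 27} (1989), 27--42.

V.A.Yakubovich. The frequency theorem for the case in which the state space and
the control space are Hilbert spaces, and its application in certain problems in
the synthesis of optimal control. I, II. {\em Siberian Math. J.} {\bf 15}
(1974), 457--476; {\bf 16} (1975), 828--845.

V.A.Yakubovich. Nonconvex optimization problem: the infinite-horizon
linear-quadratic control problem with quadratic constraints. {\em Systems
Control Lett.} {\bf 19} (1992), 13--22.

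\end{document}
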